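# Uncomputable performance ratios for graph packing problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite family of connected graphs defines a packing problem: find a maximum number of vertex disjoint subgraphs of a given graph, each isomorphic to a member of the family. The local improvement heuristic $\mathrm H_k$ exchanges at most $k$ subgraphs for a larger number as long as it can. We show that, for each fixed $k\ge3$, no algorithm that receives the family as input estimates the worst-case performance ratio of $\mathrm H_k$ within a constant factor. The same holds for the integrality gap of the standard linear programming relaxation and, unless P = NP, for the best ratio attainable in polynomial time.

In each case the constant may be replaced by any computable factor $s^{o(1)}$, where $s$ is the largest number of vertices of a member, whereas an estimate within a factor $s$ is trivial. The proofs start from the undecidability theorem behind the disproof of the Aldous–Lyons conjecture.

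## 1 Prelude

Let $\mathcal F$ be a finite family of connected graphs, the largest of which has $s$ vertices. A *copy* in a graph $G$ is a subgraph, not necessarily induced, that is isomorphic to a member of $\mathcal F$. A *packing* is a set of vertex disjoint copies. The *$\mathcal F$-packing problem* asks for a packing of maximum size $\pi^*(G)$. Problems of this kind go back to [Kirkpatrick & Hell 1978].

A packing is *$k$-optimal* if there is no way to remove $j$ of its copies, $0\le j\le k$, and insert $j+1$. These packings are the possible outputs of the heuristic $\mathrm H_k$, which starts from an arbitrary maximal packing and performs such exchanges. Its worst-case performance ratio $\rho_k(\mathcal F)$ is the supremum of $\pi^*(G)/|\mathcal H|$ over all graphs $G$ and all nonempty $k$-optimal packings $\mathcal H$. By maximality, $\rho_k(\mathcal F)\le s$.

For triangles, [Hurkens & Schrijver 1989] give a formula for $\rho_k$. For paths of length 2, which arise from the minimum test set problem, [De Bontridder et al. 2002] find that $\rho_0,\dots,\rho_4$ are $3,2,\frac95,\frac{11}7,\frac32$. These values depart from those for triangles at $k=3$. They are obtained from linear programs whose variables are frequencies of local configurations, and each bound is matched by an instance; see also [De Bontridder et al. 2021]. Nothing in the idea is specific to paths. One may therefore ask whether large enough linear programs, or some other systematic method, will deliver the ratio for every packing problem.

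Some earlier results are encouraging. For packing arbitrary sets of size $s$, the best polynomial time ratio is $(\frac14+o(1))s$ unless NP $\subseteq$ BPP [Hajiaghayi & Mittal 2026]. For a single 2-connected graph it is within a polylogarithmic factor of $s$, under the same assumption [Guruswami & Lee 2017]. For every maximum constraint satisfaction problem, the Unique Games Conjecture identifies the best ratio with an integrality gap [Raghavendra 2008], which can be computed to any accuracy [Raghavendra & Steurer 2009].

We show that for graph packing the answer is negative, even if a rough estimate is all that is wanted. Call a function $\varphi$ from positive integers to positive integers *moderate* if it is computable and $\varphi(s)=s^{o(1)}$. An algorithm *estimates* a parameter within $\varphi$ if, given any $\mathcal F$, it returns a number that differs from the parameter by a factor of at most $\varphi(s)$. Its running time is not restricted.

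Our starting point is the theorem of [Bowen et al. 2024] and [Bowen et al. 2025] that local statistics of finite permutation actions cannot be optimized approximately. The closest earlier application known to us is [Lyons et al. 2025], which shows that the regularity lemma for bounded degree graphs is ineffective. For dense graphs, inequalities between subgraph frequencies are undecidable by [Hatami & Norine 2011]. The theorem of Bowen et al. supplies only a tiny additive gap, in a labelled structure. We need an unbounded multiplicative gap, for a problem whose instances are all graphs. Section 2 puts their theorem in a suitable form.

In Section 3 we prove that, for fixed $k\ge3$, $\rho_k$ cannot be estimated within any moderate function. Consequently, if ZFC is consistent, there are families for which every provable upper bound on $\rho_k$ is far from the truth. This includes bounds obtained by linear programming.

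The remaining sections concern arbitrary algorithms. Section 4 amplifies the gap by means of graphs that are locally tensor products. Section 5 builds dispersers from copies of any given regular bipartite graph. In Section 6 we construct families for which it is undecidable whether a greedy algorithm has ratio at most $r$ or approximation within $\varphi(s)r$ is NP-hard. It follows that the integrality gap cannot be estimated, and neither can the best polynomial time ratio unless P = NP.

## 2 Frames

Let $K$ be a finite set of words in generators $\sigma_1,\dots,\sigma_g$ and their inverses, and let $\mathcal P$ be a collection of subsets of $K$. An *action* assigns to the generators permutations of a nonempty finite set. A point of that set is *accepted* if the words of $K$ that fix it form a member of $\mathcal P$.

**Theorem 2.1** [Bowen et al. 2024, Theorems 7.3 and 7.4; Bowen et al. 2025] *From a Turing machine $M$ one can compute $g$, $K$, $\mathcal P$ and a rational $\eta\in(0,1)$ with the following properties. If $M$ halts, there is an action in which all points are accepted. If $M$ does not halt, then in every action at most a fraction $1-\eta$ of the points is accepted.*

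In the terminology of those papers, a point is accepted if its stabilizer passes all challenges of positive probability. By adding unused generators we make $g$ odd and at least 3. For Section 3 we also make $g\ge k$.

Let $Q=\{1,\dots,2g\}\cup\{\sigma_1,\dots,\sigma_g\}$. A *frame* is a finite simple graph of maximum degree at most 3 whose edges are properly coloured with colours from $Q$. A *ring* is a cycle $v_1\dots v_{2g}$ such that $v_iv_{i+1}$ has colour $i$ (indices modulo $2g$) and, for $j=1,\dots,g$, both $v_j$ and $v_{g+j}$ are incident with an edge of colour $\sigma_j$. The colours at a node of a ring determine its position, and hence the ring. So rings are disjoint.

Let $\sigma_j$ send a ring to the ring whose node $v_{g+j}$ is joined to its own node $v_j$ in colour $\sigma_j$, if there is one. This is a partial injection. A ring is *accepted* if every word of $K$ can be applied to it letter by letter, and the words that fix it form a member of $\mathcal P$. A node is *good* if it lies on an accepted ring.

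Let $d=(w+1)(g+1)$, where $w$ is the largest length of a word in $K$. The rings that witness the goodness of a node lie within distance $d$ of it. A node is *deep* if all nodes within distance $d$ of it have degree 3.

**Definition 2.1** A frame is *admissible* if all its deep nodes are good.

**Lemma 2.1** *(a) Let $B'$ be a subgraph of a frame $B$. A node that is deep in $B'$ is deep in $B$, and it is good in $B'$ if and only if it is good in $B$.*

*(b) Subgraphs of admissible frames are admissible.*

*(c) An edge-coloured graph is an admissible frame if, for each node $v$, the edges incident with nodes within distance $d$ of $v$ form an admissible frame.*

PROOF. A node of degree 3 in $B'$ has no further edges in $B$. So if $v$ is deep in $B'$, the nodes within distance $d$ of $v$ and their incident edges are the same in both graphs. This gives (a), which implies (b) and (c). □

Put $\delta=\eta/(9\cdot2^d)$.

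**Lemma 2.2** *If $M$ halts, there is a nonempty 3-regular bipartite admissible frame $Z$. If $M$ does not halt, every admissible frame has average degree at most $3(1-\delta)$.*

PROOF. Take an action in which all points are accepted. Create a cycle $(x,1),\dots,(x,2g)$ with colours $1,\dots,2g$ for each point $x$, and join $(x,j)$ to $(\sigma_jx,g+j)$ in colour $\sigma_j$. Since $g$ is odd and at least 3, this graph is simple and bipartite. All its nodes are good.

Now suppose that $M$ does not halt, and let $B$ be admissible. Extend the partial injections on its rings to permutations. Accepted rings become accepted points, so at least a fraction $\eta$ of the nodes of $B$ is not good. Each of these nodes is within distance $d$ of a node of degree at most 2. At most $3\cdot2^d$ nodes are within distance $d$ of any one node. Hence at least a fraction $3\delta$ of the nodes has degree at most 2. □

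The next observation serves to exclude unintended copies. A *cone* is obtained from a connected graph with at least one edge by adding an *apex* adjacent to all its vertices.

**Lemma 2.3** *Suppose that a graph is the edge-disjoint union of subgraphs, called parts, and that each triangle lies in one part. Then each cone in the graph lies in one part.*

PROOF. Any two edges of a cone are connected by a sequence of triangles in which consecutive triangles share an edge. □

## 3 Local search

Fix $k\ge3$ and a machine $M$. We design a family with one very large member. A bad local optimum will consist of copies of that member, each of which obstructs many small copies. The other members ensure that many small copies can be obstructed only if they fit together as the balls of a frame.

### 3.1 The family

Let $n$ be a positive integer, to be chosen later, and put
$$a=3\cdot2^{n+d+1},\qquad N=\lfloor(1-\delta)^{-n}\rfloor,\qquad c=Na+1 .$$
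A *ball* is an admissible frame $X$ with nodes $1,\dots,|X|$ in which all nodes are within distance $n+d+1$ of node 1, and those within distance $n+d$ have degree 3. Node 1 is deep, so it lies on a ring. Thus $k<|X|\le a$.

The *record* of a node $u$ of a ball consists of the number $u$ and the set of pairs (colour, neighbour) at $u$. The number $\omega$ of different records is at most $a(|Q|a+1)^3$.

We use three building blocks. A *cell* is a clique on $c$ vertices, and a *hub* is a clique on $c-1$ vertices. To obtain a *body*, take the complete bipartite graph with $c+(\omega+2)^2$ vertices on each side. Delete the edges of $\omega$ disjoint stars with $2,3,\dots,\omega+1$ edges, centred on one side, and form the cone over the result.

The centres of the stars are called *slots*, and we name them by the records. A *root slot* is one whose record has number 1. A body has minimum degree at least $c$ and contains no $K_4$. Each slot is the only vertex of its degree, so every automorphism fixes it.

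A *configuration* consists of disjoint cells and bodies, together with pairwise disjoint edges, called *links*, each joining a slot to a vertex of a cell. Two cells are *$\gamma$-adjacent* if they are linked to slots of one body, with numbers $u$ and $v$, such that the record of $u$ contains $(\gamma,v)$ or that of $v$ contains $(\gamma,u)$. We impose four rules.

* (R1) No body has two links to the same cell.
* (R2) No cell is linked to more than $N$ root slots.
* (R3) The records of the slots linked to any one cell contain at most three colours in total.
* (R4) No cell is $\gamma$-adjacent to two cells for the same $\gamma$, and no two cells are adjacent in two colours.

A configuration that breaks a rule contains a connected configuration with at most three cells that breaks it. The latter has at most $3c$ bodies.

The family $\mathcal F$ has the following members:

1. for each ball $X$, the graph $S_X$, consisting of a body with a pendant edge at the slot of each record of $X$;
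2. the *spares*, each consisting of a hub, a cell, an edge between them, and a pendant edge at a vertex of the cell;
3. a cell with two pendant edges at one vertex;
4. all graphs consisting of a cell, a body, one link, and pendant edges at $k$ other slots;
5. all connected configurations with at most three cells that break a rule;
6. the graph $F$, consisting of a hub, $m$ cells, and one edge from a fixed vertex of the hub to each cell.

Here $m-1$ is the largest number of vertices of a member of types 1–5. In particular, $m>3c$. In every member, each vertex that is not a leaf has degree at least $c-2$. Only the members $S_X$ have more than $k$ leaves.

### 3.2 A bad local optimum

**Lemma 3.1** *If $M$ halts, then $\rho_k(\mathcal F)\ge Nm$.*

PROOF. Let $Z$ be as in Lemma 2.2. For each node $v$ of $Z$ take a copy $F_v$ of $F$, with cells $(v,1),\dots,(v,m)$. These copies form the packing $\mathcal H$.

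The nodes within distance $n+d+1$ of $v$ induce a ball $X_v$, once they are numbered starting with $v$. For each $v$ and each $j\le m$, add $N$ bodies. In each of them, and for each node $u$ of $X_v$, link the slot of the record of $u$ to the cell $(u,j)$. A cell receives at most $Na=c-1$ links. We can therefore arrange that no vertex of a cell has two neighbours outside it.

The resulting graph $G$ has a packing of $Nm|\mathcal H|$ copies of type 1. Its cells, bodies and links obey the four rules, and the links of any one body lead to different copies $F_v$. It remains to show that $\mathcal H$ is $k$-optimal.

Every triangle of $G$ lies in a hub, a cell or a body. By Lemma 2.3, every subgraph isomorphic to a body is one of the bodies we added, with the same slots. Likewise, every $K_c$ is a cell, and every $K_{c-1}$ lies in a hub or a cell. Hence $G$ has no copies of types 3 and 5. A copy of type 1 or 4 uses more than $k$ links of one body, so it meets more than $k$ copies in $\mathcal H$.

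A copy of type 2 or 6 contains a $K_{c-1}$ joined by an edge to a disjoint $K_c$. No edge joins two cells, so this $K_{c-1}$ is a hub. Thus, after the removal of $j\le k$ copies from $\mathcal H$, each copy that can be inserted contains one of the $j$ released hubs. At most $j$ copies can be inserted. □

### 3.3 A performance guarantee

**Lemma 3.2** *If $M$ does not halt, then $\rho_k(\mathcal F)\le4m$.*

PROOF. Let $\mathcal H$ be a $k$-optimal packing and $\mathcal O$ any packing in the same graph. A vertex is *covered* if it lies in an $\mathcal H$-copy, and *free* otherwise. By cells we mean the cells of the copies of $F$ in $\mathcal H$. There are at most $m|\mathcal H|$ of them.

We first discard some $\mathcal O$-copies. Relate a copy $P\in\mathcal H$ of $F$ to a copy $O\in\mathcal O$ if an edge of $O$ joins a cell of $P$ to a free vertex. Choose a maximal matching in this relation. For each matched $P$, fix a spare consisting of the hub of $P$, a cell of $P$, and a free vertex of the partner of $P$. These spares are disjoint.

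Call a vertex of a cell *rich* if it lies in an $\mathcal O$-copy and has two free neighbours in that copy. Suppose that two rich vertices of one $P\in\mathcal H$ lie in different cells and in different $\mathcal O$-copies. Then $P$ can be exchanged for two copies of type 3, which is impossible. So, if $P$ has a rich vertex, the cell of that vertex meets every $\mathcal O$-copy that has a rich vertex in $P$.

In each copy of $F$ in $\mathcal H$ we *reserve* the hub, the cell of its spare if it has one, and one cell with a rich vertex if there is one. In every other $\mathcal H$-copy we reserve all vertices. At most $m-1$ vertices of each $\mathcal H$-copy are reserved. Discard the $\mathcal O$-copies that are matched or contain a reserved vertex. There are at most $m|\mathcal H|$ of these.

The covered vertices of the remaining $\mathcal O$-copies lie in unreserved cells and are not rich. Call an unreserved cell of a matched $\mathcal H$-copy *available*. Then:

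> (∗) No copy consists only of free vertices of remaining $\mathcal O$-copies and vertices of available cells from at most $k$ $\mathcal H$-copies.

Otherwise we could replace those $\mathcal H$-copies by their spares and insert the copy as well.

Call a remaining $\mathcal O$-copy *heavy* if it has a covered vertex that is not a leaf. Such a vertex has at least $c-3$ covered neighbours in the copy. So there are at most $mc|\mathcal H|/(c-2)\le2m|\mathcal H|$ heavy copies.

Call the other remaining copies *light*, and let $O$ be one of them. Each covered vertex of $O$ is a leaf with a free neighbour. Since $O$ is unmatched and the matching is maximal, this leaf lies in an available cell. By (∗), $O$ meets more than $k$ $\mathcal H$-copies. Hence it is a copy of some $S_X$.

Moreover, all leaves of $O$ are covered. For suppose that one is free. Take this leaf, the body, $k$ covered leaves in different $\mathcal H$-copies, and the cell of one of these. Together they contain a copy of type 4 that contradicts (∗).

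The available cells and the bodies and pendant edges of the light copies therefore form a configuration. By (∗) and $k\ge3$, it contains no member of type 5, so it obeys the rules. Join two available cells in colour $\gamma$ if they are $\gamma$-adjacent. By (R1), (R3) and (R4) this defines a frame $B$, and each light copy of $S_X$ embeds $X$ as a subgraph of $B$.

Let $U_0$ be the set of cells linked to a root slot, and let $U_i$ be the set of nodes within distance $i$ of $U_0$ in $B$. The image of a node of degree 3 has no further edges in $B$. So each node of $U_n$ is the image of a node within distance $n$ of node 1 in some ball. That node is deep, and hence good, in the ball. By Lemma 2.1(a), all nodes of $U_n$ are deep and good in $B$, and $B[U_i]$ is admissible for $i\le n$.

The nodes of $U_{i-1}$ have degree 3 in $B[U_i]$. Lemma 2.2 gives $|U_{i-1}|\le(1-\delta)|U_i|$ for $i=1,\dots,n$. By (R2), the number of light copies is at most
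$$N|U_0|\le N(1-\delta)^n\,m|\mathcal H|\le m|\mathcal H| .$$
Adding the discarded, heavy and light copies, we obtain $|\mathcal O|\le4m|\mathcal H|$. □

**Theorem 3.1** *Let $k\ge3$ and let $\varphi$ be moderate. From a Turing machine $M$ one can compute a finite family $\mathcal F$ of connected graphs and an integer $r$ such that $\rho_k(\mathcal F)\le r$ if $M$ does not halt, and $\rho_k(\mathcal F)>\varphi(s)r$ if $M$ halts. No member of $\mathcal F$ contains another.*

PROOF. For fixed $M$ and growing $n$, we have $N=2^{\Omega(n)}$ and $s=(m+1)c-1=2^{\Theta(n)}$. Hence $\varphi(s)=2^{o(n)}$. Search for an $n$ with $N>4\varphi(s)$, put $r=4m$, and apply Lemmas 3.1 and 3.2.

Finally, delete every member that properly contains another. This leaves $\pi^*$ unchanged. A packing of retained members is $k$-optimal for the new family exactly if it is so for the old one, since inserted copies can be shrunk. Both bounds thus persist, provided that $F$ is retained.

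By Lemma 2.3, $F$ contains no body. It contains no member of type 2 or 3 either, since only one edge leaves each of its cliques $K_c$. So $F$ is retained. □

**Corollary 3.1** *Let $k\ge3$ and let $\varphi$ be moderate.*

*(a) No algorithm estimates $\rho_k$ within $\varphi$.*

*(b) If ZFC is consistent, there is a family $\mathcal F$ for which every rational upper bound on $\rho_k(\mathcal F)$ provable in ZFC exceeds $\varphi(s)\rho_k(\mathcal F)$.*

PROOF. For (a), apply Theorem 3.1 to $\varphi^2$. The estimate would exceed $\varphi(s)r$ exactly if $M$ halts.

For (b), apply the theorem to $\varphi$ and search for a proof of $\rho_k(\mathcal F)\le\varphi(s)r$. If $M$ halts, the inequality has a finite counterexample, so by consistency it has no proof. If (b) were false, a proof would exist whenever $M$ does not halt. The machines that do not halt could then be enumerated, which is impossible. □

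## 4 Products of frames

The family of Section 3 misleads $\mathrm H_k$, but an algorithm that prefers small copies avoids the bad local optimum. To deal with all algorithms we need a much wider gap in Lemma 2.2, for a class of graphs that is still defined by finitely many forbidden induced subgraphs.

We first pass to eigenvalues, by the usual proof of Cheeger's inequality; see [Mohar 1988]. Put $\theta=3(1-\delta^2/2)$, so that $2<\theta<3$.

**Lemma 4.1** *If $M$ does not halt, the adjacency matrix of every admissible frame has norm at most $\theta$.*

PROOF. Let $f$ be a nonnegative unit eigenvector for the largest eigenvalue $\lambda$, and let $\mu=\sum_{uv}\min(f_u^2,f_v^2)$, the sum being over the edges. Each set $U=\{u:f_u^2>\tau\}$ induces an admissible frame, which has at most $\frac32(1-\delta)|U|$ edges. Integration over $\tau\ge0$ gives $\mu\le\frac32(1-\delta)$. Also, $\sum_{uv}\max(f_u^2,f_v^2)\le3-\mu$. By the Cauchy–Schwarz inequality,
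$$\lambda=2\sum_{uv}f_uf_v\le2\sqrt{\mu(3-\mu)}\le3\sqrt{1-\delta^2}\le\theta .\qquad\square$$

The *product* of frames $B_1,\dots,B_n$ has as nodes the tuples $(x_1,\dots,x_n)$, with $x_i$ a node of $B_i$. Two tuples are adjacent if they are adjacent in every coordinate. The colour of such an edge is the tuple of the $n$ colours. Put $p=|Q|^n$ and $\ell=p^{2d+4}$.

**Definition 4.1** Let $J$ be a finite simple graph, properly edge-coloured by $Q^n$. A *chart* for a node set $U$ is a colour preserving isomorphism from $J[U]$ to an induced subgraph of a product of $n$ bipartite admissible frames. The graph $J$ is a *local product* if every connected set of at most $\ell$ nodes has a chart.

The property is decidable, since by Lemma 2.1(b) each factor of a chart may be restricted to at most $\ell$ nodes. It is preserved under induced subgraphs and disjoint unions. The factors may differ from chart to chart, so a local product need not lie in any one product. Nevertheless, its adjacency matrix can be bounded by a product of $n$ matrices that come from admissible frames.

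**Lemma 4.2** *If $M$ halts, there is a nonempty $3^n$-regular bipartite local product $Y$. If $M$ does not halt, every local product has average degree at most $\theta^n$.*

PROOF. In the first case, let $Y$ be the product of $n$ copies of $Z$.

For the second case, let $J$ be a local product. We may assume that it has no isolated nodes. An *arc* is an ordered pair of adjacent nodes. Let $e=(x,y)$ and $e'=(x',y')$ be arcs with colours $\gamma$ and $\gamma'$. For $0\le t\le n$, write $e\sim_te'$ if $xy'$ is an edge of colour
$$(\gamma_1,\dots,\gamma_t,\gamma'_{t+1},\dots,\gamma'_n).$$

This definition does not involve a chart. Within a chart that contains both arcs, put
$$z_t(e)=(y_1,\dots,y_t,x_{t+1},\dots,x_n).$$
Then
$$e\sim_te'\iff z_t(e)=z_t(e').\tag1$$
Indeed, if $e\sim_te'$, properness of the colourings gives $y'_i=y_i$ for $i\le t$ and $x_i=x'_i$ for $i>t$. Conversely, these equalities make $xy'$ an edge of the required colour in the product. It is an edge of $J$ because the image of a chart is induced.

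If $e\sim_te'\sim_te''$, the ends of the three arcs form a connected set of at most six nodes, which has a chart. So (1) shows that $\sim_t$ is an equivalence relation. Two arcs are equivalent under $\sim_0$ exactly if they have the same tail, and under $\sim_n$ exactly if they have the same head.

For $1\le t\le n$ we define a simple bipartite graph $W_t$. Its left nodes are the classes of $\sim_{t-1}$, and its right nodes are the classes of $\sim_t$. Two classes are joined if they have an arc in common, and the edge receives the $t$-th colour of that arc. By (1), the choice of the arc does not matter.

We claim that $W_t$ is an admissible frame. Fix a node $u$ of $W_t$ and an arc $e_0$ in it. Let $E$ be the set of arcs in classes within distance $d$ of $u$, and let $W'$ be the connected subgraph of $W_t$ that they define. Equivalent arcs have tails at distance at most 2. So all ends of arcs in $E$ are within distance $2d+3$ of the tail of $e_0$. The nodes within that distance form a connected set of at most $\ell$ nodes. Take a chart for it, with factors $B_1,\dots,B_n$.

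By (1) and the connectedness of $W'$, the coordinates $y_1,\dots,y_{t-1},x_{t+1},\dots,x_n$ are the same for all $(x,y)\in E$. Send the left class of $(x,y)$ to $x_t$ and its right class to $y_t$. By (1), this is a well-defined colour preserving homomorphism from $W'$ to $B_t$, injective on each side. Since $W'$ is connected and $B_t$ is bipartite, the two sides have disjoint images. So $W'$ is isomorphic to a subgraph of $B_t$. The claim follows from Lemma 2.1(b) and (c).

Let $A_t$ be the left-by-right adjacency matrix of $W_t$. By Lemma 4.1, $\|A_t\|\le\theta$. The rows and columns of $A_1A_2\cdots A_n$ are indexed by the nodes of $J$. For each arc $(x,y)$, the sequence of its $n+1$ classes contributes 1 to entry $(x,y)$. This matrix therefore dominates the adjacency matrix of $J$ entrywise, and the average degree of $J$ is at most $\|A_1\cdots A_n\|\le\theta^n$. □

## 5 Dispersers from a given graph

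In [Trevisan 2001], hard independent set instances are made sparse by substituting dispersers for complete bipartite graphs. We will follow that plan. Our dispersers, however, must be assembled from copies of the graph $Y$, over whose size and expansion we have no control. For integers $b\ge a\ge2$, put
$$t=\lceil\log_2b\rceil+3,\qquad b'=2tb,\qquad \nu_0=200\lceil b'/a\rceil\lceil\log_2b'\rceil,\qquad \nu(a,b)=t\nu_0 .$$

**Lemma 5.1** *Let $Y$ be a fixed nonempty $a$-regular bipartite graph, and let $b\ge a\ge2$. There is an integer $L$ such that, for each multiple $m$ of $L$, one can construct in time polynomial in $m$ a bipartite graph with $m$ nodes on each side and the following properties.*

*(a) It is a union of copies of $Y$, with each node in at most $\nu(a,b)$ of them.*

*(b) Any two sets of at least $m/b$ nodes on opposite sides are joined by an edge.*

PROOF. We first construct a graph of constant size. Let $L$ be any common multiple of $64b'^2$ and the size of a side of $Y$, and let $u=L/b'$. Take a disjoint union of copies of $Y$ with $L$ nodes on each side. Choose independent random $u$-sets $A$ and $B$ on opposite sides. We bound the probability that no edge joins them.

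Draw the nodes of $A$ one at a time, and let $T$ be the set of neighbours of those drawn so far. Call a draw *poor* if $|T|<ua/32$ before it and the new node has at least $a/2$ neighbours in $T$. When $|T|<ua/32$, at most $2|T|<L/16$ nodes have that many neighbours in $T$, and they include all nodes already drawn. So each draw is poor with conditional probability at most $1/16$.

If $|T|<ua/32$ at the end, then at least $u/2$ draws were poor. This has probability at most $2^u16^{-u/2}=2^{-u}$. Otherwise $B$ misses $T$ with probability at most $\exp(-ua/(32b'))$. Since $u\ge64b'$, the sum of the two bounds is at most $\exp(-ua/(64b'))$.

Now superimpose $\nu_0$ copies of the disjoint union, with the sides of each permuted independently at random. There are at most $(eb')^{2u}$ pairs of $u$-sets, and $\nu_0a/(64b')>2\ln(eb')$. Hence some outcome $Y^*$ has an edge between any two $u$-sets on opposite sides.

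We extend this to large $m$ by the standard device of walks on expanders. There is a constant $D$ such that, for each $v$, one can construct in polynomial time a $D$-regular multigraph on $v$ vertices whose random walk matrix is within $1/(8bt)$, in operator norm, of the matrix with all entries $1/v$; see [Arora & Barak 2009, Chapter 21]. For vertex sets $S_1,\dots,S_t$ of densities $\mu_1,\dots,\mu_t$, replacing the steps by independent choices one at a time shows that a uniformly random walk $w_1\dots w_t$ satisfies
$$\Pr[w_i\in S_i\text{ for all }i]\le\mu_1\cdots\mu_t+\frac1{8b}.\tag2$$

Choose $L$ to be divisible by $D^{t-1}$ as well, and let $m=vL$. On each side, assign $L/D^{t-1}$ nodes to each walk. The *group* $(i,w)$ consists of the nodes whose walk has $w_i=w$. It has $L$ nodes on each side. Place $Y^*$ on every group. Each node is in $t$ groups, which gives (a).

Suppose that sets $A$ and $B$ violate (b). Let $S_i$ consist of the vertices $w$ for which group $(i,w)$ contains at least $u$ nodes of $A$. Fewer than $tvu=m/(2b)$ nodes of $A$ lie in some group $(i,w)$ with $w\notin S_i$. So more than a fraction $1/(2b)$ of the walks has $w_i\in S_i$ for all $i$.

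A group $(i,w)$ with $w\in S_i$ contains fewer than $u$ nodes of $B$. By the same count, more than a fraction $1/(2b)$ of the walks has $w_i\notin S_i$ for all $i$. But one of $\prod\mu_i$ and $\prod(1-\mu_i)$ is at most $2^{-t}\le1/(8b)$. This contradicts (2). □

## 6 Arbitrary algorithms

The *linear programming relaxation* of $\mathcal F$-packing gives nonnegative weights to the copies, with total weight at most 1 at each vertex, and maximizes their sum. Its *integrality gap* is the supremum of the ratio of this maximum to $\pi^*(G)$, over all graphs $G$ that contain a copy. We compare the relaxation with the following greedy algorithm, which runs in polynomial time for fixed $\mathcal F$.

**Algorithm 6.1** *As long as the graph contains a copy, consider the copies with the fewest vertices. Select one of them that meets the fewest other copies, and delete its vertices.*

### 6.1 The family

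Fix $M$, and let $n$, $p$ and $\ell$ be as in Section 4. Let $h$ be the least positive integer with $2^{h^2}\ge3^n\ell(p+5)$, and put
$$q=h^2+2h,\qquad b=q2^q,\qquad N=q\,\nu(3^n,b),\qquad r=1+\lceil N\theta^n\rceil .$$
Then $N\ge b/3^n\ge\ell(p+5)$.

A *block* is the cone over the tree that consists of three paths, of lengths 1, 2 and $p$, with a common end. It has $p+5$ vertices and no nontrivial automorphism. The $p$ vertices of the longest path other than the common end are its *ports*, and we name them by the colours in $Q^n$.

A set of blocks in a graph is *legal* if it satisfies two conditions.

* (L1) Two blocks share at most one vertex. A shared vertex lies in exactly two blocks and is the same port in both.
* (L2) The intersection graph of the blocks, with each edge coloured by the name of the shared port, is a local product.

Subsets of legal sets are legal. Every illegal set has an illegal subset of at most $\ell$ blocks with connected union.

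The family $\mathcal F$ now has the following members:

1. all connected graphs that are the union of an illegal set of at most $\ell$ blocks;
2. a block with two pendant edges at its apex;
3. the star with $N+1$ edges;
4. the graph $F$, consisting of $N$ disjoint blocks and a *centre* adjacent to their apexes.

The members of types 1–3 have at most $N+2$ vertices. We call them *small*.

**Lemma 6.1** *If $M$ does not halt, the value of the relaxation is at most $r$ times the size of the packing found by Algorithm 6.1.*

PROOF. Fix a feasible solution of the relaxation. It suffices to show that each step destroys copies of total weight at most $r$. If a small copy is selected, that weight is at most $N+2\le r$.

Otherwise the current graph has no small copy. Then the set of all its blocks is legal, and the centre of a copy of $F$ has no neighbours besides its $N$ apexes. A centre lies in no block, since that block would contain the apex of another block.

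Two copies of $F$ with a common block have the same centre, as there is no copy of type 2. Two copies with the same centre have the same apexes, and hence the same blocks. So distinct copies of $F$ have no common block and can meet only in ports.

If there are $j$ copies of $F$, the intersection graph of their $Nj$ blocks has average degree at most $\theta^n$, by Lemma 4.2. The selected copy therefore meets at most $N\theta^n$ others. Each copy has weight at most 1, which completes the proof. □

### 6.2 Hard instances

In this subsection $M$ halts, and $Y$ is the graph of Lemma 4.2. No computable bound on its size is needed, because it is a constant in a reduction to one fixed packing problem. A *piece* is a graph that is given with an isomorphism to an induced subgraph of $Y$.

**Lemma 6.2** *Let a graph $\Gamma$ be given as a union of pieces, with each node in at most $N$ of them. One can construct in polynomial time a graph $G$ whose copies correspond one-to-one to the nodes of $\Gamma$, such that two copies meet exactly if their nodes are adjacent. No vertex of $G$ lies in three copies.*

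PROOF. Take a copy of $F$ for each node of $\Gamma$, and assign a separate block of it to each piece that contains the node. For each edge of a piece, of colour $\gamma$ say, identify the ports $\gamma$ of the two assigned blocks. The intersection graph of the blocks is the disjoint union of the pieces and some isolated nodes. So it is bipartite, and the blocks form a legal set.

It remains to show that $G$ has no other copies. Two blocks share at most one vertex, no three blocks meet pairwise, and no two apexes are adjacent. Hence every triangle lies in one block. By Lemma 2.3, $G$ has no blocks besides those we placed. This excludes type 1.

Each apex has one neighbour outside its block, and all degrees are at most $N$. This excludes types 2 and 3. Only the centres are adjacent to more than two apexes, so there are no further copies of $F$. □

We use the following form of the PCP theorem.

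**Theorem 6.1** [Samorodnitsky & Trevisan 2000] *For each positive integer $h$, satisfiability has a polynomial time verifier that uses logarithmically many random bits and reads at most $h^2+2h$ bits of a proof, nonadaptively. For each random string it accepts at most $2^{2h}$ combinations of answers. A satisfiable formula has a proof that is accepted with probability at least $1/2$. For an unsatisfiable formula, no proof is accepted with probability above $2\cdot2^{-h^2}$.*

**Lemma 6.3** *If $M$ halts, it is NP-hard to approximate $\mathcal F$-packing within any factor below $2^{h^2}/6$, and the integrality gap is at least $2^{h^2}/6$.*

PROOF. Let $L$ be given by Lemma 5.1 for $Y$ and $b$. Given a formula, list each random string of the verifier $L$ times, and let $R$ be the length of the list. As in [Feige et al. 1996], create a node for each entry of the list and each accepted combination of answers. There are at most $2^{2h}R$ nodes.

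Call a set of nodes *consistent* if it gives no position of the proof two values. The largest size of a consistent set is $R$ times the maximum acceptance probability.

For each position $j$ that some node reads, let $V_j^0$ and $V_j^1$ be the sets of nodes that give it the values 0 and 1. The larger of their sizes, $m_j$, is a multiple of $L$. Pad the smaller set to size $m_j$, place the graph of Lemma 5.1 between the two sets, and delete the padding. Let $\Gamma$ be the union of these graphs, on the set of all nodes. Each node is in at most $q\,\nu(3^n,b)=N$ pieces. Lemma 6.2 gives a graph $G$ for which $\pi^*(G)$ is the independence number of $\Gamma$.

Consistent sets are independent in $\Gamma$. Conversely, an independent set has, for each $j$, fewer than $m_j/b$ nodes in one of $V_j^0$ and $V_j^1$. It therefore becomes consistent after the removal of at most
$$\sum_j\frac{m_j}b\le\frac{q2^{2h}R}{q2^q}=2^{-h^2}R$$
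nodes. Thus $\pi^*(G)\ge R/2$ if the formula is satisfiable, and $\pi^*(G)\le3\cdot2^{-h^2}R$ if it is not.

For the integrality gap, apply the same construction to the node set $\{0,1\}^q\times\{1,\dots,L\}$, with $V_j^0$ and $V_j^1$ determined by the $j$-th bit. An independent set has at most $L+q2^{q-1}L/b=3L/2$ nodes. Weight $1/2$ on every copy is feasible and has value $2^{q-1}L$. So the gap is at least $2^q/3$. □

**Theorem 6.2** *Let $\varphi$ be moderate. From a Turing machine $M$ one can compute a finite family $\mathcal F$ of connected graphs and an integer $r$ with the following properties.*

*(a) If $M$ does not halt, the performance ratio of Algorithm 6.1 and the integrality gap are at most $r$.*

*(b) If $M$ halts, it is NP-hard to approximate $\mathcal F$-packing within $\varphi(s)r$, and the integrality gap exceeds $\varphi(s)r$.*

PROOF. Fix $M$ and let $n$ grow. Then $h=O(\sqrt n)$, $b=2^{h^2+O(\sqrt n)}$ and $N\le3^{-n}b\,n^{O(1)}$. Consequently,
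$$\frac{2^{h^2}}{6r}\ge\left(\frac3\theta\right)^n2^{-O(\sqrt n)} .$$
On the other hand, $s=N(p+5)+1=2^{\Theta(n)}$, so that $\varphi(s)=2^{o(n)}$. The family and all these parameters are computable from $M$ and $n$; they do not depend on $Y$. Search for an $n$ with $2^{h^2}/6>\varphi(s)r$, and apply Lemmas 6.1 and 6.3. □

**Corollary 6.1** *Let $\varphi$ be moderate. No algorithm estimates the integrality gap within $\varphi$. Unless P = NP, no algorithm estimates any of the following within $\varphi$:*

*(a) the infimum of the performance ratios of all polynomial time algorithms for $\mathcal F$-packing;*

*(b) for any fixed $k\ge0$, the performance ratio of $\mathrm H_k$ when it is started from the output of Algorithm 6.1;*

*(c) the infimum over $k$ of the ratios in (b).*

PROOF. Apply Theorem 6.2 to $2\varphi^2$. If $M$ does not halt, each of these parameters is at most $r$. If $M$ halts, the integrality gap is at least $2\varphi(s)^2r$. Unless P = NP, so are the others, since $\mathrm H_k$ runs in polynomial time for fixed $k$ and $\mathcal F$. An estimate within $\varphi$ would decide whether $M$ halts. □

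The assumption in (a) is necessary: if P = NP, the infimum is 1 for every family.

## 7 Postlude

An enumeration of instances produces lower bounds that converge to $\rho_k(\mathcal F)$. Corollary 3.1 shows that the difficulty lies with the upper bounds. The agreement between linear programs and instances found by [De Bontridder et al. 2002] for paths of length 2 does not extend to all packing problems, however large the linear programs are made.

Our families are large and were built for the purpose. The results say nothing about the values of $\rho_k$ for paths of length 2, and they do not cover families with one member or families of trees. It would be interesting to know whether the ratios are computable in either of these two cases.

Two questions about $\mathrm H_k$ with an arbitrary starting solution also remain open. One is the case $k=2$, where our proof fails because rule (R4) involves three cells. The other is the limit of $\rho_k(\mathcal F)$ as $k$ tends to infinity. The family of Section 3 depends on $k$, and Corollary 6.1(c) requires a particular starting solution.

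Finally, our gaps have the form $s^\varepsilon$, with $\varepsilon>0$ depending on the machine. We do not know whether estimation within $s^\varepsilon$ is impossible for some absolute constant $\varepsilon>0$.
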